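# HIDDEN MARKOV MODELING OVER LARGE GRAPHS: A SHARP THRESHOLD FOR BAYESIAN TRACKING WITH WEAK GAUSSIAN SENSORS

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a network can grow before diffusion filtering, with one exchange of beliefs per observation, stops reproducing the centralized Bayesian filter. A finite Markov chain switches with probabilities of order $\varepsilon\to0$. It is observed by $K$ identical Gaussian sensors whose joint information per step is also of order $\varepsilon$, and the step-size is $K$. The graphs belong to a class that includes bounded-degree expanders and tori of dimension at least three.

Performance is governed by a hitting time $\tau$. Individual beliefs are asymptotically optimal if, and only if, $\varepsilon\tau\to0$. For the pooled belief of the network we find a second, sharp threshold within the range $\varepsilon\tau\le\varepsilon^{-o(1)}$. On vertex-transitive graphs it is $\tau D_{\max}=\log(1/\varepsilon)$, where $D_{\max}$ is the largest network-wide divergence between two hypotheses. Below it, an explicit renormalization of the transition model recovers the centralized posterior uniformly in time. Above it, no nonexpansive prediction rule that changes beliefs slowly can do so. For two hypotheses on such graphs, we also characterize all limiting drifts that these rules can produce.

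## 1. Introduction and Related Work

We study many agents that track a hidden Markov state by exchanging beliefs with their neighbors. Each agent's data are almost useless alone, but the network as a whole is informative. This is the situation of a large array of cheap sensors, or of a population forming opinions from faint evidence.

Kayaalp, Bordignon, Vlaski and Sayed [1] introduced the diffusion hidden Markov model (HMM) filter for this task. They bounded its Kullback–Leibler (KL) divergence from the centralized posterior, and the bound was improved in [2]. Both bounds assume bounded log-likelihoods, grow polynomially with the network size, and diverge as the chain slows down. The authors asked for results that reflect the informativeness of the data as well as the ergodicity of the chain. Their experiments show a risk that increases with the network size. They also show an advantage over adaptive social learning (ASL) [3], which replaces the transition model by linear forgetting.

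Later analyses keep the network fixed. In [4], ASL is shown to have the centralized error scaling under rare transitions. The works [5, 6] quantify the loss due to decentralization for a static hypothesis. We instead let the network grow while the centralized problem remains nondegenerate, in the scaling that leads to the Wonham filter [7]. The difficulty is that the agents then disagree by large amounts, so their nonlinear updates cannot be linearized around a common belief.

Several of our ingredients have precedents. For linear recursions, the variance of the disagreement and its relation to hitting times and centrality are known [8, 9, 10]. The smoothing of a nonlinearity by fast noise is the principle behind dither [11], linearization by population averaging [12], and weak universality for stochastic partial differential equations [13, 14]. Our correction of the transition model is a Wick renormalization, and our threshold resembles freezing in the random energy model [15].

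**Contributions.** All results concern the Gaussian model and the graphs of Assumptions 1 and 2, with step-size $K$. Those after Theorem 1 also use the size range of Assumption 3.

- Theorem 1 gives matching bounds of order $\varepsilon\tau$ on the risk of the filter of [1] when $\varepsilon\tau\le1$.
- Theorem 2 reduces the network to a single centralized recursion, for all slow nonexpansive prediction rules.
- Theorem 3 is the main result. It gives a renormalized strategy whose pooled belief is asymptotically Bayesian up to a threshold, and shows that no slow nonexpansive rule goes further.
- Theorem 4 describes the attainable limiting drifts when all agents have the same hitting time. Far above the threshold they are all affine, as in ASL.

## 2. Algorithm Description

The state $\theta_i^\circ$ takes values in a set $\Theta$ of $H\ge2$ hypotheses. We consider a sequence of problems with $\varepsilon\to0$, in which the network may depend on $\varepsilon$. All statements are for sufficiently small $\varepsilon$. Put $\Lambda=\log(1/\varepsilon)$.

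Positive constants $c,C$ do not depend on $\varepsilon$, the agent or the time. We write $X\preceq Y$ if $X\le\varepsilon^{-o(1)}Y$ uniformly over agents and times.

**Assumption 1 (Model).** The transition probabilities are $T(\theta|\theta')=\varepsilon q(\theta|\theta')$ for $\theta\neq\theta'$, with fixed $q>0$. Agent $k$ observes
$$\xi_{k,i}=\sqrt{\varepsilon/K}\,u_{\theta_i^\circ}+n_{k,i}.$$
The vectors $u_\theta$ are fixed and affinely independent. The $n_{k,i}$ are standard Gaussian vectors, independent of each other and of the chain. ∎

The KL divergence between two hypotheses, per step and summed over the network, is
$$D(\theta,\theta')=\tfrac{\varepsilon}{2}|u_\theta-u_{\theta'}|^2 .$$
Its maximum is denoted by $D_{\max}$.

The combination matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic and primitive. Its eigenvalues have moduli $1>\rho_2\ge\dots\ge\rho_K$, with $\rho_2>0$. Let $P=A-\mathbf 1\mathbf 1^{\mathsf T}/K$ and
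$$\tau_{k,s}=K\sum_{t=1}^s(P^{2t})_{kk},\qquad \tau_k=\tau_{k,\infty},\qquad \tau=\frac1K\sum_k\tau_k=\sum_{j\ge2}\frac{\rho_j^2}{1-\rho_j^2}.$$
The random walk with kernel $A^2$, started uniformly, hits $k$ after $\tau_k+K-1$ steps on average.

**Assumption 2 (Network).** For some fixed $\beta\in(0,1/2]$ and all $k,\ell$ and $s\ge0$,
$$\tau_k\le C\tau_\ell,\qquad \tau_k-\tau_{k,s}\le(1+s)^{-2\beta}\tau_k. \tag{1}$$
∎

In particular, $\tau_{k,1}\asymp\tau$. The assumption holds on bounded-degree graphs with $\rho_2$ bounded away from one, since $\tau_k-\tau_{k,s}\le\rho_2^{2s}\tau_k$. It also holds for lazy nearest-neighbor weights on tori of dimension $d\ge3$ with equal sides, since $(P^{2t})_{kk}\le Ct^{-d/2}$. In both cases $\tau_k\asymp K$ as $K\to\infty$. Rings and planar grids are excluded.

We call the network *vertex-transitive* if a transitive group of permutations preserves $A$. In that case $\tau_k=\tau$ for all $k$.

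### 2.1. Optimal Centralized Belief Recursion

We represent a belief by its logarithm in $V=\mathbb R^H/\mathbb R\mathbf 1$, with norm $\|x\|=\max_\theta x(\theta)-\min_\theta x(\theta)$. The belief represented by $x$ is $\mu[x]\propto e^x$. For $H=2$, we identify $V$ with $\mathbb R$ through the log-odds.

For a nonnegative kernel $M$ with positive diagonal, define
$$F_M(x)(\theta)=\log\sum_{\theta'}M(\theta|\theta')e^{x(\theta')}.$$
This map is nonexpansive. Call $M$ *regular* if its diagonal entries are $1+O(\varepsilon)$ and its other entries are $\asymp\varepsilon$. By Birkhoff's theorem [16], $F_M$ is then $(1-c\varepsilon)$-Lipschitz.

Let $\lambda_{k,i}\in V$ be the log-likelihood of $\xi_{k,i}$, and let $\lambda_i=\sum_k\lambda_{k,i}$. The centralized posterior is $\mu_i^\star=\mu[x_i^\star]$, where
$$x_{i+1}^\star=F_T(x_i^\star)+\lambda_{i+1}. \tag{2}$$
All filters start from the same $x_0\in V$, which represents the law of $\theta_0^\circ$ and does not depend on $\varepsilon$.

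### 2.2. Diffusion Strategies

Agent $k$ evolves its belief with a *rule* $F_k:V\to V$, which may depend on $\varepsilon$. It then adapts with step-size $K$ and combines geometrically:
$$x_{k,i+1}=\sum_\ell a_{\ell k}\big[F_\ell(x_{\ell,i})+K\lambda_{\ell,i+1}\big]. \tag{3}$$
The filter of [1] uses $F_k=F_T$, while ASL uses $F_k(x)=(1-\delta)x$.

The *pooled belief* is $\mu[\bar x_i]$, where $\bar x_i=K^{-1}\sum_kx_{k,i}$. It is the normalized geometric mean of all beliefs. The step-size $K$ gives every new observation unit weight in it, as in (2).

### 2.3. Renormalized Diffusion Strategy

Choose a nonempty set $\mathcal G$ of agents, typically all of them. Let $T_k$ have the same diagonal as $T$, and set
$$T_k(\theta|\theta')=\mathbb 1_{\{k\in\mathcal G\}}\frac K{|\mathcal G|}\,e^{-\tau_kD(\theta,\theta')}\,T(\theta|\theta')\quad(\theta\ne\theta'),\qquad F_k=\Big(1-\frac\varepsilon\Lambda\Big)F_{T_k}. \tag{4}$$
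The exponential factor makes each agent understate the volatility of the state. An agent may also keep a private running average, which is never transmitted or fed back:
$$\hat x_{k,i}=(1-\sqrt\varepsilon)\,\hat x_{k,i-1}+\sqrt\varepsilon\,x_{k,i},\qquad \hat x_{k,0}=x_0. \tag{5}$$

## 3. Main Results

The proofs are given in Section 4. We begin with the risk studied in [1],
$$J_{k,i}=\mathbb E\,D_{\rm KL}(\mu_i^\star\,\|\,\mu[x_{k,i}]).$$

**Theorem 1 (Individual beliefs).** *Under Assumptions 1 and 2, any measurable rules satisfy*
$$J_{k,i}\ge c\min\{\varepsilon\tau,\sqrt{\varepsilon\tau}\}\qquad\text{for all }k\text{ and }i\ge1 .$$
*If $F_k=F_T$ and $\varepsilon\tau\le1$, then also $J_{k,i}\le C\varepsilon\tau$.*

On a bounded-degree expander, individual beliefs therefore cease to be optimal at $K\asymp1/\varepsilon$, although the graph mixes in $O(\log K)$ steps. The remaining results concern networks beyond this point.

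**Assumption 3 (Size).** $c\le\varepsilon\tau\le\varepsilon^{-o(1)}$. ∎

Let $\zeta_{k,i}=(\langle u_\theta,n_{k,i}\rangle)_\theta\in V$. Its covariance $\Sigma$ is nondegenerate by affine independence. Stacking over agents, (3) becomes
$$x_{i+1}=AF(x_i)+\lambda_{i+1}+\sqrt{\varepsilon K}\,P\zeta_{i+1}. \tag{6}$$
Define the disagreement field by
$$\phi_0=0,\qquad\phi_{i+1}=A\phi_i+\sqrt{\varepsilon K}\,P\zeta_{i+1}.$$
It sums to zero over the agents and is independent of the chain and of $(\lambda_i)$. Moreover, $\phi_{k,i}\sim\mathcal N(0,\varepsilon\tau_{k,i}\Sigma)$.

Let $Z_k\sim\mathcal N(0,\varepsilon\tau_k\Sigma)$, and define
$$g_k(x)=F_k(x)-x,\qquad b_k(w)=\mathbb E\,g_k(w+Z_k),\qquad b=\frac1K\sum_kb_k .$$
We call the rules *slow* if, for some common vector $g^\circ$ that may depend on $\varepsilon$,
$$\mathbb E\|g_k(Z_k)-g^\circ\|\preceq\varepsilon. \tag{7}$$
Apart from a common shift, a slow rule changes a typical belief at roughly the rate at which the state changes, or less. It may act strongly on atypical beliefs, and it need not be smooth.

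**Theorem 2 (Reduction to one recursion).** *Let Assumptions 1–3 hold. Suppose the rules are slow and $(1-\delta)$-Lipschitz, with $0\le\delta<1$. There is a constant $\eta>0$ with the following property. Condition on $(\lambda_j)$, let $w_0=x_0,w_1,\dots,w_i$ be any points of norm at most $\Lambda^{1/4}$, and put $e_j=w_{j+1}-w_j-b(w_j)-\lambda_{j+1}$. Then, for every $k$,*
$$\mathbb E\|x_{k,i}-w_i-\phi_{k,i}\|\le\varepsilon^\eta+\sum_{j<i}(1-\delta)^{i-1-j}\big(\varepsilon^{1+\eta}+\|e_j\|\big).$$

**Corollary 1.** *In the setting of Theorem 2, suppose $b=O(p)$ on every bounded set, where $p\ge\varepsilon$. Let*
$$w_{j+1}=w_j+b(w_j)+\lambda_{j+1},\qquad w_0=x_0. \tag{8}$$
*Then $\bar x_i-w_i\to0$ in probability whenever $i=O(1/p)$.*

Thus the network runs a Gaussian smoothing of the rule its agents use. The next theorem identifies when this smoothing can be undone. Call the rules *collectively Bayesian* if, for every prior $x_0$,
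$$\sup_{i\ge0}\mathbb E\,D_{\rm KL}(\mu_i^\star\,\|\,\mu[\bar x_i])\to0 .$$

**Theorem 3 (Sharp threshold).** *Let Assumptions 1–3 hold, and fix $\chi\in(0,1)$.*

*(a) Suppose $\tau_kD_{\max}\le(1-\chi)\Lambda$ for all $k$ in a set $\mathcal G$ with $|\mathcal G|\ge\varepsilon^{o(1)}K$. Then the rules (4) are slow, nonexpansive and collectively Bayesian. Moreover, every agent recovers the centralized posterior:*
$$\sup_{k,i}\mathbb E\,D_{\rm KL}(\mu_i^\star\,\|\,\mu[\hat x_{k,i}])\to0 .$$

*(b) Suppose $\tau_kD_{\max}\ge(1+\chi)\Lambda$ for all but at most $\varepsilon^\chi K$ agents. Then no slow nonexpansive rules are collectively Bayesian.*

*(c) Let $H=2$. Let the network be vertex-transitive, with self-loops and with nonzero weights bounded below. If $\tau D_{\max}\ge(1+\chi)\Lambda$, then no common nondecreasing nonexpansive rule, slow or not, is collectively Bayesian.*

On vertex-transitive networks, the transition is therefore at
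$$\tau D_{\max}=\log(1/\varepsilon).$$
If $\varepsilon\tau\to\infty$ below this threshold, the risk of every belief $\mu[x_{k,i}]$ diverges by Theorem 1. Under (4), their geometric mean nevertheless converges to the Bayesian posterior.

The proof of part (a) also identifies what the uncorrected filter computes.

**Corollary 2 (The filter of [1]).** *Let Assumptions 1 and 2 hold, with $\varepsilon\tau\asymp1$ and $F_k=F_T$. Let $\tilde x_i$ solve (2) with $T$ replaced by*
$$\widetilde T(\theta|\theta')=T(\theta|\theta')\,\frac1K\sum_ke^{\tau_kD(\theta,\theta')}.$$
*Then $\sup_{k,i}\mathbb E\|x_{k,i}-\tilde x_i-\phi_{k,i}\|\to0$. Consequently, uniformly in $k$ and $i$,*
$$J_{k,i}=\mathbb E\,D_{\rm KL}(\mu_i^\star\,\|\,\mu[\tilde x_i+\phi_{k,i}])+o(1).$$

Agents who all use the correct transition model thus behave collectively as if transitions were more likely than they are.

Finally, call $B:V\to V$ *attainable* if it is the locally uniform limit of $b/\varepsilon$ for some slow nonexpansive rules. By Corollary 1, $B$ is the drift that the rules give to the pooled belief on the time scale $1/\varepsilon$.

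**Theorem 4 (Attainable drifts).** *Let Assumptions 1–3 hold, with $\tau_k=\tau$ for all $k$. Suppose $\sqrt{\Lambda/(\tau D_{\max})}\to\alpha<\infty$.*

*(a) If $\alpha=0$, every attainable $B$ is affine.*

*(b) If $H=2$, then $B$ is attainable if, and only if,*
$$-B'(w)=\int_{[-\alpha,\alpha]}e^{sw}\,m(ds)$$
*for some finite nonnegative measure $m$.*

The Bayesian filter corresponds to atoms at $s=\pm1$, and ASL corresponds to an atom at $s=0$. The interval $[-\alpha,\alpha]$ shrinks as the network grows. It loses the Bayesian atoms at the threshold. At $\alpha=0$, only ASL with a constant bias remains.

These limits concern recursion (3). They do not apply to protocols with additional working memory, such as those that run consensus on batches of observations. We leave unequal or non-Gaussian sensors, and other step-sizes, open.

## 4. Proofs

### 4.1. Preliminaries

We use three standard facts about a standard Gaussian vector $Z$. Here $\Phi$ is the normal distribution function.

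- **Isoperimetry** [17]. If $E^t$ is the Euclidean $t$-neighborhood of $E$, then $\Phi^{-1}(\mathbb P(Z\in E^t))\ge\Phi^{-1}(\mathbb P(Z\in E))+t$.
- **Poincaré inequalities** [18]. For Lipschitz $f$ and $p=1,2$, we have $\mathbb E|f(Z)-\mathbb Ef(Z)|^p\le C\,\mathbb E|\nabla f(Z)|^p$, with $C$ independent of the dimension.
- **Gaussian Hölder inequality** [19]. If $Z^{(1)},\dots,Z^{(n)}$ are standard and jointly Gaussian, with joint covariance at most $pI$, then for $f_j\ge0$,
$$\mathbb E\prod_jf_j(Z^{(j)})\le\prod_j\big(\mathbb Ef_j(Z^{(j)})^p\big)^{1/p}. \tag{9}$$

**Lemma 1.** *In fixed dimension, let $Z'\sim\mathcal N(a,\Gamma)$ with $\omega=|a|/\sqrt\Lambda+|\Gamma-I|\le1/2$. If $|f(z)|\le\varepsilon^{-1}(1+|z|^2)$, then*
$$|\mathbb Ef(Z')-\mathbb Ef(Z)|\le(e^{C\omega\Lambda}-1)\,\mathbb E|f(Z)|+\varepsilon^5 .$$

*Proof.* The region outside a ball of radius $C\sqrt\Lambda$ contributes at most $\varepsilon^5$. Inside the ball, the log-ratio of the two densities is at most $C\omega\Lambda$ in absolute value. ∎

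**Lemma 2.** *If $\tilde x_i$ solves (2) with a regular kernel $M$, then uniformly in $i$,*
$$\mathbb E\,e^{c\|\tilde x_i\|^2}\le C,\qquad\mathbb P\big(\|\tilde x_i\|>\tfrac12\Lambda^{1/4}\big)\le Ce^{-c\Lambda^{5/4}}.$$

*Proof.* Let $C\le t\le\varepsilon^{-1/5}$ and $n=\lceil1/(\varepsilon t^5)\rceil$. Let $Y_j$ be the partial sums of $\lambda$ over the last $\min(n,i)$ steps before time $i$. Their drift is $O(n\varepsilon)$. By the Gaussian maximal inequality, they all have norm at most one except with probability $Ce^{-ct^5}$.

On that event, $e^{\tilde x_j-Y_j}$ evolves, up to normalization, by the matrices $M(\theta|\theta')e^{Y_j(\theta')-Y_j(\theta)}$. Their product has entries at most $C$ and diagonal entries at least $c$. If $i<n$, this gives $\|\tilde x_i\|\le C+\|x_0\|$. If $i\ge n$, the off-diagonal entries are at least $cn\varepsilon$, so $\|\tilde x_i\|\le C+5\log t$. Hence $\mathbb P(\|\tilde x_i\|>t)\le Ce^{-ct^5}$.

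For $t>\varepsilon^{-1/5}$, the bound $\|\tilde x_i\|\le\Lambda+C+\|\lambda_i\|$ gives a tail of at most $Ce^{-ct^2}$. ∎

For $i\ge j\ge1$, the cross-covariance of $\phi_{k,i}$ and $\phi_{\ell,j}$ is
$$\varepsilon K\sum_{t=1}^j(P^{2t+i-j})_{k\ell}\;\Sigma .$$
After standardization it is a scalar multiple of the identity. Denote that scalar by $\varrho(k,i;\ell,j)$.

**Lemma 3.** *Under Assumptions 1–3:*

*(i) $|\varrho(k,i;\ell,j)|\le(1+|i-j|)^{-\beta}$.*

*(ii) $(1-\rho_2)^{-1}\preceq\varepsilon^{\beta-1}$.*

*(iii) If $s\ge\varepsilon^{-1/2}$, then $\sum_{\ell'}(A^s)_{k\ell'}|\varrho(\ell,j;\ell',j')|\le C\varepsilon^{\beta^2/2}$.*

*Proof.* (i) The noise up to time $i-s$ accounts for a fraction $1-\tau_{k,s}/\tau_{k,i}\le(1+s)^{-2\beta}$ of the variance of $\phi_{k,i}$. Apply Cauchy–Schwarz.

(ii) Averaging (1) over $k$ gives $\rho_2^{2s+2}/(1-\rho_2^2)\le(1+s)^{-2\beta}\tau$. We may assume $\rho_2\ge1/2$. Taking $s=\lfloor1/(1-\rho_2)\rfloor$ gives $(1-\rho_2)^{-1-2\beta}\le C\tau\preceq1/\varepsilon$. Finally, $1/(1+2\beta)\le1-\beta$.

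(iii) We have
$$|\varrho|\le\frac{CK}{\tau}\sum_{t\ge1}\big|(P^{2t+|j-j'|})_{\ell\ell'}\big|.$$
Each summand is at most $\sqrt{(P^{2t})_{\ell\ell}(P^{2t})_{\ell'\ell'}}$. By (1), the terms $t>t_0$ therefore contribute at most $Ct_0^{-2\beta}$. After averaging over $\ell'$, each remaining term contributes at most
$$\frac{CK}\tau\sqrt{(A^{2s})_{kk}(P^2)_{\ell\ell}}\le C\sqrt{\tau^{-1}+s^{-2\beta}}\le C\varepsilon^{\beta/2}.$$
Here we used Cauchy–Schwarz and $K(P^{2s})_{kk}\le\tau_k-\tau_{k,s-1}$. Take $t_0=\varepsilon^{-\beta/4}$. ∎

### 4.2. Proof of Theorem 1

By (6), $x_{k,i}-x_i^\star=y+\psi$, where $\psi\sim\mathcal N(0,\varepsilon\tau_{k,1}\Sigma)$ is independent of $(y,x_i^\star)$. By the symmetry of $\psi$, we have $\|y+\psi\|\ge c\sqrt{\varepsilon\tau}$ with conditional probability at least $1/4$.

By Lemma 2, $\|x_i^\star\|\le C$ with probability at least $1/2$. On that event, strong convexity near zero and global convexity give
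$$D_{\rm KL}(\mu_i^\star\,\|\,\mu[x_i^\star+z])\ge c\min\{\|z\|^2,\|z\|\}.$$
This proves the lower bound.

For the upper bound, let $g=F_T-\mathrm{id}$. Then
$$x_{i+1}-x_{i+1}^\star-\phi_{i+1}=A\big[F_T(x_i)-F_T(x_i^\star+\phi_i)+g(x_i^\star+\phi_i)-g(x_i^\star)\big].$$
The Jacobian satisfies $\|\nabla g(x)\|\le C\varepsilon e^{\|x\|}$. Let $d_i$ be the maximum over $k$ of the $L^2$ norm of $x_{k,i}-x_i^\star-\phi_{k,i}$. Lemma 2 gives
$$d_{i+1}\le(1-c\varepsilon)d_i+C\varepsilon\sqrt{\varepsilon\tau}.$$
Hence $\mathbb E\|x_{k,i}-x_i^\star\|^2\le C\varepsilon\tau$. By Hoeffding's lemma, the divergence is at most $\|x_{k,i}-x_i^\star\|^2/8$. ∎

### 4.3. Proof of Theorem 2 and Corollary 1

We construct an approximate solution of (6) whose error per step is $O(\varepsilon^{1+\eta})$. As in homogenization, it includes a corrector. Moving $g^\circ$ into $\lambda_i$, we may assume $g^\circ=0$. Set
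$$\nu=\beta^3/10,\qquad N=\varepsilon^{\nu-1},\qquad n=\lceil10/\nu\rceil,\qquad R=\kappa\sqrt{\varepsilon\tau\Lambda}.$$
Fix an integer $S$ with $nS^{-\beta}\le\nu/2$. The small constant $\kappa>0$ is chosen in Step 4. Write $y_{k,j}=w_j+\phi_{k,j}$.

**Step 1: One-point bounds.** Every nonexpansive linear map $U$ of $V$ satisfies
$$\|I-U\|\le C\operatorname{tr}(I-U). \tag{10}$$
Indeed, these maps form a polytope. The trace is maximized only at $I$, because a power-bounded matrix whose eigenvalues all equal one is the identity. Thus (10) holds at the finitely many vertices, and it extends by convexity.

Let $h_k=-\operatorname{div}g_k$. Almost everywhere, $0\le h_k\le2H$ and $\|\nabla g_k\|\le Ch_k$. Since $g_k$ is $2$-Lipschitz, (7) gives $\|g_k(0)\|\preceq1$. Gaussian integration by parts, truncated at $C\sqrt\Lambda$ standard deviations, yields
$$\mathbb Eh_k(Z_k)\le C\sqrt\Lambda\,\mathbb E\|g_k(Z_k)\|+\varepsilon^5\preceq\varepsilon .$$

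By Lemma 1, a shift of norm at most $\Lambda^{1/4}$ costs a factor $\varepsilon^{-o(1)}$. For $j\ge1$, the density of $\phi_{k,j}$ is at most $C$ times that of $Z_k$. Therefore
$$\|b_k(w_j)\|+\mathbb E\|g_k(y_{k,j})\|+\mathbb E\|\nabla g_k(y_{k,j})\|\preceq\varepsilon\qquad(j\ge1). \tag{11}$$

For the initial step, put $t=\min\{1,\|g_k(x_0)\|\}$. Then $\|g_k\|\ge t/2$ on the ball of radius $t/4$ about $x_0$. This ball has probability at least $\varepsilon^{o(1)}t^{H-1}$ under $x_0+Z_k$. Hence
$$\|g_k(x_0)\|+\|b(x_0)\|\preceq\varepsilon^{1/H}. \tag{12}$$

Next we truncate. Let $G_{k,j}=g_k(y_{k,j})$ if its norm is at most $R$, and $G_{k,j}=0$ otherwise. The set $\{\|g_k\|>1\}$ has probability $\preceq\varepsilon$ under the law of $y_{k,j}$. In standardized coordinates, it contains the $c\kappa\sqrt\Lambda$-neighborhood of $\{\|g_k\|>R\}$. By isoperimetry, the latter set has probability $\preceq\varepsilon^{1+c\kappa}$. Every fixed moment of $\|g_k(y_{k,j})\|$ is $\preceq1$, so Hölder's inequality gives
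$$\mathbb E\|g_k(y_{k,j})-G_{k,j}\|\preceq\varepsilon^{1+c\kappa}. \tag{13}$$
Since $R\preceq1$, we also have $\mathbb E\|G_{k,j}\|^p\preceq\varepsilon$ for $1\le p\le2$.

**Step 2: The corrector.** Let $\pi_s=(1-1/N)^{s-1}$, so that $\sum_{s\ge1}\pi_s=N$. For $i\ge1$, define
$$r_i=\sum_{s=1}^{i-1}\pi_sA^s\big[G_{i-s}-b(w_{i-s})\big],\qquad z_i=y_i+r_i .$$
Then $r_{i+1}=A[(1-1/N)r_i+G_i-b(w_i)]$. Substituting into (6) gives
$$x_{i+1}-z_{i+1}=A\big[F(x_i)-F(z_i)\big]+A\Big[g(z_i)-G_i+\frac{r_i}N\Big]-e_i. \tag{14}$$

**Step 3: The corrector is small.** We claim that
$$\mathbb E\|r_{k,i}\|\preceq\varepsilon^{\nu+\min\{c\kappa,\,\nu/2\}}. \tag{15}$$
By (11), the terms with $s<\varepsilon^{-1/2}$ or $i-s<\varepsilon^{-1/2}$ contribute $\preceq\varepsilon^{1/2}$. We discard them and bound the mean and the variance of the rest.

For $j\ge\varepsilon^{-1/2}$, (1) gives $1-\tau_{\ell,j}/\tau_\ell\le\varepsilon^\beta$. By Lemma 1 and (13),
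$$\|\mathbb EG_{\ell,j}-b_\ell(w_j)\|\preceq\varepsilon^{1+\beta}+\varepsilon^{1+c\kappa}.$$
These errors have total weight at most $N$. Furthermore,
$$\sum_\ell(A^s)_{k\ell}(b_\ell-b)=\sum_\ell(P^s)_{k\ell}b_\ell,\qquad\sum_\ell|(P^s)_{k\ell}|\le\min\{2,\sqrt{\tau_k}\,\rho_2^{s-1}\}.$$
Summed over $s$, these terms contribute $\preceq\varepsilon/(1-\rho_2)\preceq\varepsilon^\beta$, by Lemma 3(ii). Thus the mean satisfies (15).

The variance is a sum of covariances of pairs $G_{\ell,i-s},G_{\ell',i-s'}$. Their weights are $\pi_s\pi_{s'}(A^s)_{k\ell}(A^{s'})_{k\ell'}$, with total at most $N^2$. We distinguish two kinds of pairs.

- If $|\varrho|\le\varepsilon^\nu$, we compare with an independent pair by Lemma 1. The covariance is $\preceq\varepsilon^{2+\nu}$ in absolute value.
- Otherwise we use the bound $\preceq\varepsilon$. Lemma 3(i) forces $|s-s'|\le\varepsilon^{-\nu/\beta}$. By Lemma 3(iii) and Markov's inequality, these pairs have total weight at most $CN\varepsilon^{-\nu/\beta}\varepsilon^{\beta^2/2-\nu}$.

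The variance is therefore $\preceq\varepsilon^{3\nu}+\varepsilon^{2\beta^2/5}\preceq\varepsilon^{3\nu}$. This proves (15).

**Step 4: The corrector barely affects the nonlinearity.** Fix $k$ and $i$, and write $y=y_{k,i}$ and $r=r_{k,i}$. We claim that
$$\mathbb E\|g_k(y+r)-g_k(y)\|\preceq\varepsilon^{1+\nu/4}. \tag{16}$$
Put $W_s=\pi_s\sum_\ell(A^s)_{k\ell}\|G_{\ell,i-s}\|$, which lies in $[0,R]$. By (11),
$$\|r\|\le\sum_sW_s+\varepsilon^{\nu-o(1)}.$$

We first bound the tail of this sum. Fix a residue class modulo $S$. Let $Q$ be the sum of $W_{s_1}\cdots W_{s_n}$ over all $s_1<\dots<s_n$ in that class. By Lemma 3(i), inequality (9) applies with $p=1+\nu/2$ and gives
$$\mathbb EQ\preceq(N\varepsilon^{1-\nu/2})^n\le\varepsilon^5 .$$
If the $W_s$ in the class sum to at least $nR$, choosing the indices one at a time shows that
$$n!\,Q\ge\prod_{j=0}^{n-1}(nR-jR).$$
In that case $Q\ge R^n\ge1$. Hence $\|r\|\le(nS+1)R$ outside an event of probability $\preceq\varepsilon^5$. Since $\|r\|\preceq N$ always, that event contributes $\preceq\varepsilon^4$ to (16).

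Now condition on the noise up to time $i-1$. This fixes $r$ and leaves $y$ Gaussian with covariance $\varepsilon\tau_{k,1}\Sigma$. Almost surely,
$$\|g_k(y+r)-g_k(y)\|\le\|r\|\int_0^1\|\nabla g_k(y+tr)\|\,dt .$$
When $\|r\|\le(nS+1)R$, Lemma 1 removes the shift $tr$ at the cost of a factor $\varepsilon^{-CnS\kappa}$. Choose $\kappa$ so small that the lemma applies and this factor is at most $\varepsilon^{-\nu/4}$.

It remains to bound $\mathbb E[\|r\|\,\|\nabla g_k(y)\|]$. Apply (9) to $\|G_{\ell,i-s}\|$ and $\|\nabla g_k(y)\|$, with $p=1+(1+s)^{-\beta}$. Treating $s<S$ and $s\ge S$ separately,
$$\mathbb E\big[\|r\|\,\|\nabla g_k(y)\|\big]\preceq S\varepsilon^{2/(1+2^{-\beta})}+N\varepsilon^{2-\nu/2}+\varepsilon^{1+\nu}\preceq\varepsilon^{1+\nu/2}.$$
The last step uses $2/(1+2^{-\beta})\ge1+\beta/4$. This proves (16).

**Step 5: Conclusion.** Let $d_i=\max_k\mathbb E\|x_{k,i}-z_{k,i}\|$. For a sufficiently small constant $\eta$, relations (13)–(16) give
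$$d_{i+1}\le(1-\delta)d_i+\varepsilon^{1+\eta}+\|e_i\|.$$
By (12), $d_1\le\varepsilon^\eta/2+\|e_0\|$. By (15), $\mathbb E\|r_{k,i}\|\le\varepsilon^\eta/2$. Theorem 2 follows by iteration.

For Corollary 1, let $Y_j=x_0+\lambda_1+\dots+\lambda_j$. Since $i\varepsilon=O(1)$, the variable $\max_{j\le i}\|Y_j\|$ is tight. The map $\mathrm{id}+b$ is an average of nonexpansive maps, so
$$\|w_{j+1}-Y_{j+1}\|\le\|w_j-Y_j\|+\|b(Y_j)\|.$$
Thus $\max_{j\le i}\|w_j\|$ is tight as well. Apply Theorem 2 with $e_j=0$ on the event that this maximum is at most $\Lambda^{1/4}$, and average over $k$. ∎

### 4.4. Proof of Theorem 3(a) and Corollary 2

Both statements concern rules of the form $F_k=(1-\delta_0)F_{T_k}$. In the theorem, $\delta_0=\varepsilon/\Lambda$. In the corollary, $\delta_0=0$ and $T_k=T$, and we take $\chi=1/2$ and let $\mathcal G$ contain all agents. In both cases the rules are $(1-\varepsilon/\Lambda)$-Lipschitz, and the kernel
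$$\widetilde T(\theta|\theta')=\frac1K\sum_kT_k(\theta|\theta')e^{\tau_kD(\theta,\theta')}$$
is regular. Under (4), it equals $T$.

For $\|w\|\le\Lambda^{1/4}$ and $x=w+Z_k$, write
$$F_{T_k}(x)(\theta)=x(\theta)+\log T(\theta|\theta)+\log(1+Q_k),\qquad Q_k=\sum_{\theta'\ne\theta}\frac{T_k(\theta|\theta')}{T(\theta|\theta)}e^{x(\theta')-x(\theta)}.$$
The variance of $Z_k(\theta')-Z_k(\theta)$ is $2\tau_kD(\theta,\theta')$. Hence $\mathbb EQ_k\preceq\varepsilon$, and the rules are slow.

Moreover, $0\le Q_k-\log(1+Q_k)\le Q_k^{1+\chi}$. We have $Q_k=0$ for $k\notin\mathcal G$, while for $k\in\mathcal G$,
$$\mathbb EQ_k^{1+\chi}\preceq\varepsilon^{1+\chi}e^{\chi(1+\chi)\tau_kD_{\max}}\le\varepsilon^{1+\chi^3}. \tag{17}$$
Computing $\mathbb EQ_k$ and averaging over $k$ therefore gives
$$\|w+b(w)-(1-\delta_0)F_{\widetilde T}(w)\|\preceq\varepsilon^{1+\chi^3}. \tag{18}$$

Let $\tilde x_i$ solve (2) with kernel $\widetilde T$. Let $x'_{i+1}=(1-\delta_0)F_{\widetilde T}(x'_i)+\lambda_{i+1}$, with $x'_0=x_0$. By contraction,
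$$\|x'_i-\tilde x_i\|\le\delta_0\sum_{j<i}(1-c\varepsilon)^{i-1-j}(1+\|\tilde x_j\|).$$
By Lemma 2 and Jensen's inequality, this difference has mean $O(1/\Lambda)$ and exceeds one with probability at most $Ce^{-c\Lambda^2}$. It follows that $\mathbb P(\|x_i'\|>\Lambda^{1/4})\le\varepsilon^{10}$.

Let $w_i=x'_i$ when $\|x'_i\|\le\Lambda^{1/4}$, and $w_i=0$ otherwise. By (18), $\mathbb E\|e_i\|\preceq\varepsilon^{1+\chi^3}$. Theorem 2 with $\delta=\varepsilon/\Lambda$ now gives
$$\sup_{k,i}\mathbb E\|x_{k,i}-\tilde x_i-\phi_{k,i}\|\to0. \tag{19}$$
The map $x\mapsto D_{\rm KL}(\mu_i^\star\|\mu[x])$ is $1$-Lipschitz, which proves Corollary 2. Under (4) we have $\tilde x=x^\star$. Averaging (19) over $k$ then shows that these rules are collectively Bayesian.

Finally, (5) is a weighted time average with mean lag at most $\varepsilon^{-1/2}$. By Lemma 3(i), the corresponding average of $\phi_{k,\cdot}$ has second moment $O(\varepsilon\tau\cdot\varepsilon^{\beta/2})=o(1)$. By Lemma 2 and the bound $\|F_T(x)-x\|\le C\varepsilon e^{\|x\|}$,
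$$\mathbb E\|x_i^\star-x_{i-s}^\star\|\le C(\varepsilon s+\sqrt{\varepsilon s}).$$
Together with (19), these bounds give $\sup_{k,i}\mathbb E\|\hat x_{k,i}-x_i^\star\|\to0$. ∎

### 4.5. Proof of Theorem 3(b)

We show that the smoothed drift cannot grow as fast as the Bayesian drift. Locally uniformly, $(F_T-\mathrm{id})/\varepsilon$ converges to
$$B^\star(w)(\theta)=\sum_{\theta'\ne\theta}\big[q(\theta|\theta')e^{w(\theta')-w(\theta)}-q(\theta'|\theta)\big].$$
Comparing the coordinates at which $w$ is smallest and largest gives
$$\|B^\star(w)\|\ge ce^{\|w\|}-C. \tag{20}$$

Write $|w|_\Sigma=(w^{\mathsf T}\Sigma^{-1}w)^{1/2}$. Suppose that $\varepsilon\tau_k\to\infty$, that $w$ is bounded, and that $|f|\le C$. The likelihood ratio of $w+Z_k$ to $Z_k$ depends on a single standardized coordinate. Under either law, this coordinate exceeds $\sqrt{(2+\chi)\Lambda}$ in absolute value with probability $o(\varepsilon)$. Hence
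$$|\mathbb Ef(w+Z_k)-\mathbb Ef(Z_k)|\le\Big(\exp\Big\{|w|_\Sigma\sqrt{\tfrac{(2+\chi)\Lambda}{\varepsilon\tau_k}}+o(1)\Big\}-1\Big)\mathbb E|f(Z_k)|+o(\varepsilon). \tag{21}$$

Let $\Delta=\max|u_\theta-u_{\theta'}|$ and $\alpha_1=\sqrt{(2+\chi)/(2+2\chi)}<1$. Define
$$\bar h(w)=-\operatorname{div}b(w)=\frac1K\sum_k\mathbb Eh_k(w+Z_k).$$
By (10), $\|\nabla b\|\le C\bar h$. The exceptional agents contribute $\preceq\varepsilon^{1+\chi}$ to $\bar h$, by Step 1 of Section 4.3. Applying (21) to the others gives, locally uniformly,
$$\bar h(w)\le\big(e^{\alpha_1\Delta|w|_\Sigma}+o(1)\big)\bar h(0)+o(\varepsilon). \tag{22}$$
The same bound holds with $\bar h(w)$ and $\bar h(0)$ exchanged.

Suppose the rules are collectively Bayesian. By Pinsker's inequality and Lemma 2, $\bar x_i-x_i^\star\to0$ in probability, uniformly in $i$. At $i=1$, this and (12) give $g^\circ\to0$. Therefore
$$p=\varepsilon+\|b(0)\|+\bar h(0)\to0 .$$
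By (22), the functions $b/p$ are uniformly bounded and Lipschitz on bounded sets. Along a subsequence, $b/p\to B$ locally uniformly and $\varepsilon/p\to\kappa_0\in[0,1]$.

Fix a prior $x_0$ and a small $t>0$, and let $i=\lfloor t/p\rfloor$. By Corollary 1, the solution of (8) satisfies $w_i-x_i^\star\to0$ in probability.

With probability at least $1/2$, all partial sums of $\lambda$ up to time $i$ have norm at most $C\sqrt t$. On that event both recursions stay within $C\sqrt t$ of $x_0$. Subtracting them gives
$$w_i-x_i^\star=t\,(B-\kappa_0B^\star)(x_0)+O(t^{3/2})+o(1).$$
Since $t$ and $x_0$ are arbitrary, $B=\kappa_0B^\star$. We now rule out every value of $\kappa_0$.

If $\kappa_0=0$, then $b=o(p)$ locally uniformly. By the divergence theorem, the integral of $\bar h$ over a ball is $o(p)$. The exchanged form of (22) then gives $\bar h(0)=o(p)$. All three terms defining $p$ are thus $o(p)$, which is impossible.

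If $\kappa_0>0$, take a pair $\theta,\theta'$ attaining $\Delta$. The functional $w\mapsto w(\theta')-w(\theta)$ has variance $\Delta^2$ under $\mathcal N(0,\Sigma)$. Hence it equals one at some $w^\circ$ with $|w^\circ|_\Sigma=1/\Delta$. Integrating $\nabla b$ along this direction and using (22) gives
$$\|B(tw^\circ)\|\le Ce^{\alpha_1t}\qquad(t\ge0).$$
Since $\|w^\circ\|\ge1$ and $\alpha_1<1$, this contradicts (20). ∎

### 4.6. Proof of Theorem 3(c)

By part (b), it suffices to show that a collectively Bayesian rule $F$ of this kind is slow. Put $g=F-\mathrm{id}$, $h=-g'\in[0,1]$ and $v=\varepsilon\tau$. Fix a small $\eta>0$ and a large integer $S$, and let $n=\lfloor\varepsilon^{\eta-1}\rfloor$.

**Memory of the prior.** The laws of the data under two positive priors have a bounded likelihood ratio. We may therefore fix one law and vary $x_0\in[0,1]$. For $x_0\in\{0,1\}$ and $i\le n$, we have $\bar x_i\to x_0$ in probability. Since $\bar x_n$ is nondecreasing and $1$-Lipschitz in $x_0$, drawing $x_0$ uniformly gives $\mathbb E[\partial\bar x_n/\partial x_0]\to1$.

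Let $X_i$ be an independent stationary walk with kernel $A$, killed at time $i$ with probability $h(x_{X_i,i})$. Every $x_{k,i}$ has a density, so the chain rule applies almost surely. It identifies $\mathbb E[\partial\bar x_n/\partial x_0]$ with the probability of surviving the times $0,\dots,n-1$. This probability therefore tends to one.

**Range of the beliefs.** Condition on $x_0$ and on the states. The derivative of $x_{k,i}$ with respect to $n_{\ell,i+1-t}$ has norm at most $C\sqrt{\varepsilon K}(A^t)_{k\ell}$. The full gradient thus has squared norm at most $C\varepsilon(\tau+i)\le Cv$.

By transitivity, $x_{k,i}-\bar x_i$ has conditional mean zero. By the Poincaré inequality, its variance is at most $Cv$. Also, $\bar x_i\in[-1,2]$ with probability tending to one. Hence, for a suitable $C_1$,
$$\mathbb P(|x_{k,i}|>C_1\sqrt v)\le1/10\qquad(i\le n).$$

**A quiet block.** Some block of times $(i-2S,i]$ before $n$ has killing probability $O(S/n)$. Condition on $x_0$, on all states, and on the history up to time $i-2S$. By Markov's inequality, we can choose these so that:

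- the walk is alive, at some agent $k$;
- its conditional killing probability in the block is $O(S/n)$;
- $|x_{k,i}|\le C_1\sqrt v$ with conditional probability at least $1/2$.

Let $\ell$ be within distance $S$ of $k$, and let $i-S\le j\le i$. By the assumptions on the weights, $X_j=\ell$ with probability at least $c^{2S}$. Thus $\mathbb Eh(x_{\ell,j})\preceq1/n$ under the conditioning. The $L^1$ Poincaré inequality gives
$$\mathbb E|g(x_{\ell,j})-\mathbb Eg(x_{\ell,j})|\le C\sqrt v\,\mathbb Eh(x_{\ell,j})\preceq1/n. \tag{23}$$

Unroll (3) over the last $S$ steps, and replace each $g(x_{\ell,j})$ by its mean. Up to an $L^1$ error $\preceq1/n$, this writes $x_{k,i}$ as $Y+\psi$. Here $Y$ is determined at time $i-S$, and $\psi$ is an independent centered Gaussian variable with
$$\frac{\operatorname{Var}\psi}{\operatorname{Var}Z_k}=\frac{\tau_{k,S}+S}{\tau}=1+O(S^{-2\beta}).$$

We have $|Y|\le C\sqrt v$ with probability at least $1/4$. By (23), there are thus numbers $g^\circ$ and $y$, with $|y|\le C\sqrt v$, such that $\mathbb E|g(y+\psi)-g^\circ|\preceq1/n$. Lemma 1 yields
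$$\inf_{g^\circ}\mathbb E|g(Z_k)-g^\circ|\preceq\varepsilon^{1-\eta-CS^{-2\beta}},$$
where $C$ does not depend on $S$. Letting $\eta\to0$ and $S\to\infty$ proves (7). ∎

### 4.7. Proof of Theorem 4

Suppose $b/\varepsilon\to B$. By the divergence theorem, the integral of $\bar h$ over a ball is $O(\varepsilon)$. By (21), with the two laws exchanged, $\bar h(0)=O(\varepsilon)$.

If $\alpha=0$, apply (21) to the entries of $\nabla g_k$ and use (10). This gives $\nabla b(w)-\nabla b(0)=o(\varepsilon)$ locally uniformly, which proves (a).

For (b), let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=2\tau D_{\max}\to\infty$, and let $h=K^{-1}\sum_kh_k$. Then
$$-\frac{b'(w)}\varepsilon=e^{-w^2/(2\sigma^2)}\int e^{sw}\,m_\varepsilon(ds),\qquad m_\varepsilon(E)=\frac1\varepsilon\mathbb E\big[h(Z)\mathbb 1_{\{Z/\sigma^2\in E\}}\big].$$
The measures $m_\varepsilon$ are nonnegative and have bounded mass. For any $\alpha'>\alpha$, the region $|s|>\alpha'$ contributes at most
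$$C\varepsilon^{-1}\,\mathbb P(|Z+w|>\alpha'\sigma^2).$$
This tends to zero locally uniformly in $w$, because $2\Lambda/\sigma^2\to\alpha^2$. A weak subsequential limit $m$ is therefore supported on $[-\alpha,\alpha]$ and represents $-B'$.

Conversely, suppose first that $m$ has finitely many atoms, all in $(-\alpha,\alpha)\cup\{0\}$. Define a common rule $F=\mathrm{id}+g$ by
$$g'(y)=-\min\{1,Q(y)\},\qquad Q(y)=\varepsilon\int e^{sy-s^2\sigma^2/2}\,m(ds),$$
with the constant of integration chosen so that $b(0)=\varepsilon B(0)$.

This rule is nonexpansive. It is slow because the Poincaré inequality gives $\mathbb E|g(Z)-\mathbb Eg(Z)|\le C\sigma\varepsilon\,m(\mathbb R)$. Furthermore, $\mathbb EQ(w+Z)=\varepsilon\int e^{sw}m(ds)$. As in (17), the truncation changes this by at most $\mathbb EQ(w+Z)^{1+t}=o(\varepsilon)$, for a sufficiently small fixed $t>0$. Thus $b/\varepsilon\to B$ locally uniformly.

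Every finite nonnegative measure on $[-\alpha,\alpha]$ is a weak limit of such measures with the same mass. The slowness bound depends only on that mass, so a diagonal argument completes the proof. ∎
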